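# Minimax-Optimal Pseudo-Influence from Cached Training Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-influence values a candidate trajectory by how far its insertion into a training set of size $N$ would move the trained parameters. The guarantee in *Active Agentic Learning* contains a training-path error $\mathcal E$ of order $1/N$, the same order as the score, and extra checkpoints do not reduce it. We determine the best possible error when a candidate is scored from $m$ checkpoint gradients and a cache of $k$ bits per parameter, without revisiting the training data. For smooth nonconvex losses, in high dimension and with small steps, this error is

$$\Theta\big(\mathcal E\,[\min\{1,\Lambda\}+m^{-3/2}+k^{-1/2}]\big).$$

Here $\Lambda$ is explicit, and it is $O(1/N)$ when the training Hessian is Lipschitz. The constants are universal, so the rate is also sharp in the training horizon. The upper bound holds in every dimension and for every step schedule, and it has an analogue for Adam. For smoother losses in dimension $p$, we also find the optimal error of caches with $kp^j$ bits.

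## 1 Introduction

Annotating agent trajectories is expensive, so an acquisition rule has to decide which ones deserve a label. Anonymous (2027) ranks candidates by *pseudo-influence*, the parameter displacement that a pseudo-labeled trajectory would cause. Their estimator processes the training set once and then needs only a few gradients per candidate. For smoothness $\beta$, gradient bound $G$ and total step size $\eta_s$, their Theorem 3.2 bounds its error, with probability $1-\rho$, by

$$\mathcal E+\frac{\eta_s\sigma_z}{\sqrt{m\rho}}+\eta_s\varepsilon_B,\qquad \mathcal E=\frac{2G}{\beta(N+1)}\big(e^{\beta\eta_s}-1-\beta\eta_s\big).\tag{1}$$

Here $\sigma_z$ measures variation across checkpoints and $\varepsilon_B$ is the mini-batch error. **The first term does not become small relative to the score as $m$ or $N$ grows.**

Differentiating through training corrects this bias to first order (Hara et al., 2019; Ilyas & Engstrom, 2025). For a parameter norm, however, it needs either a pass over the run for each candidate or stored Jacobians. The sketch of Gunn (2026) covers examples already present during precomputation, under a stability condition on all Taylor coefficients. We ask how well *unseen* candidates can be scored from a small cache, and obtain three results.

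- **A sharper guarantee.** A new estimator replaces all of Eq. (1) by $\mathcal E$ times a factor that vanishes as $N,m,k$ grow (Theorem 3.2). It gives a ranking guarantee and extends to Adam.
- **Matching lower bounds.** Every term of the new bound is necessary, up to universal constants (Theorem 4.1). Without regularity of the Hessian, no subexponential cache improves the order of $\mathcal E$.
- **The price of higher accuracy.** For smoother losses, each further factor $1/N$ of accuracy costs a further factor $p$ of storage (Theorem 4.2).

Appendix A discusses earlier work and credits the techniques we use.

## 2 Why the Frozen Path Fails

The estimator behind Eq. (1) averages gradient differences at independently sampled base checkpoints. It loses accuracy in two ways.

**(1) Missing curvature.** Start at the origin with training loss $\beta x_1^2/2$ and steps at most $1/\beta$. Take two candidates with losses $-Gx_1$ and $-Gx_2/2$. The estimator scores the first twice as high as the second, for every $m$. Yet the first moves the parameters by at most $G/(\beta N)$, while the second moves them by $G\eta_s/(2N+2)$. Once $\beta\eta_s>4$, the ranking is wrong for every $N$. A better analysis of the same estimator therefore cannot suffice.

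**(2) Unused regularity in time.** A smooth candidate's gradient changes gradually along the run, and independent sampling ignores this. We use it both to save gradient evaluations and to keep the curvature cache small.

## 3 Method

Sec. 3.1 defines the problem, and Sec. 3.2 gives the estimator and its guarantee. Secs. 3.3 and 3.4 treat acquisition and other optimizers.

### 3.1 Definition of Cached Estimation

Let $F:\mathbb R^p\to\mathbb R$ be the mean loss of $N$ labeled trajectories, let $\ell$ be the loss of a candidate $z$, and let $F_+=(NF+\ell)/(N+1)$. From a common initialization, with $\eta_t>0$, run

$$\theta^{t+1}=\theta^t-\eta_t\nabla F(\theta^t),\qquad \theta_+^{t+1}=\theta_+^t-\eta_t\nabla F_+(\theta_+^t),\qquad 0\le t<T.$$

Put $\Delta^t=\theta^t_+-\theta^t$. For a fixed projection with $\|\Pi\|\le1$, the pseudo-influence is $\mathcal I(z)=\|\Pi\Delta^T\|$. All norms are Euclidean or operator norms.

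Call $(F,\ell)$ *admissible* if $\nabla F$ and $\nabla\ell$ are $\beta$-Lipschitz, both have norm at most $G$ at every $\theta^t$, and $\nabla^2F$ is $L$-Lipschitz. The value $L=\infty$ means that nothing is assumed about the Hessian. With $\eta_s=\sum_t\eta_t$, define

$$A=\beta\eta_s,\quad U=\frac{2G}{\beta(N+1)},\quad \psi=e^A-1-A,\quad R=U(e^A-1),\quad \Lambda=\frac{LR}{2\beta}+\frac{2(1+A)}{N+1}.$$

Thus $\mathcal E=U\psi$.

**Definition 3.1 (Cached estimator).** An *$(m,S)$-cached estimator* consists of an encoder and a scorer. Both know the constants above, the schedule, the base path $(\theta^t)$ and a shared random seed.

- The encoder sees $F$ but not $\ell$. It writes a prefix-free string, the cache, of expected length at most $S$ bits.
- The scorer sees the cache but not $F$. It evaluates $\ell$ and $\nabla\ell$ at no more than $m$ adaptively chosen base checkpoints and returns $\widehat{\mathcal I}(z)$.

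The *minimax error* $\mathfrak R(m,S)$ is the infimum of those $\varepsilon$ for which some such estimator has $\Pr(|\widehat{\mathcal I}-\mathcal I|\le\varepsilon)\ge0.9$ on every admissible pair.

The estimator of Anonymous (2027), with exact gradients, has $S=0$. Since $\nabla F(\theta^t)=(\theta^t-\theta^{t+1})/\eta_t$ is a by-product of the run, no mini-batch term arises.

### 3.2 Efficient Approximation

Dividing parameters by $U$ and losses by $\beta U^2$ gives **normalized units**. In these units $\beta=U=1$, $G=(N+1)/2$, $\mathcal E=\psi$ and $R=e^A-1$, while $\Lambda$ is unchanged. We describe the estimator in these units. For matrices $H_t$, put

$$s_t=\sum_{i<t}\eta_i,\qquad h_t=\frac{\nabla\ell(\theta^t)-\nabla F(\theta^t)}{N+1},$$

$$\Phi_t=(I-\eta_{T-1}H_{T-1})\cdots(I-\eta_{t+1}H_{t+1}),\qquad K_t=\eta_t\Pi\Phi_t,\qquad v=\sum_tK_th_t.$$

**Proposition 1 (Linearization).** *If $L<\infty$ and $H_t=\nabla^2F(\theta^t)$, then $\|\Pi\Delta^T+v\|\le\mathcal E\Lambda$. If $H_t=0$, then $\|\Pi\Delta^T+v\|\le\mathcal E$.*

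We take the first choice when $\Lambda<1$ and the second otherwise. It remains to estimate $\|v\|$.

**Blocks.** Define the clock $\phi(s)=2(e^{A/2}-e^{(A-s)/2})$. At resolution $n$, group the steps by the value of $\lfloor n\phi(s_t)/\phi(A)\rfloor$, and detach the last step of each group. This gives a partition $\mathcal J_n$ into at most $2n$ nonempty blocks. With $t_J$ the first step of block $J$, set

$$v^{(n)}=\sum_{J\in\mathcal J_n}\Big(\sum_{t\in J}K_t\Big)h_{t_J}.$$

Now fix $n=2^{\lambda-2}$ as the largest power of two not exceeding $\min\{m/3,k^{1/3}\}$. For each non-singleton $J\in\mathcal J_n$, put $w_t=\eta_te^{A-s_{t+1}}(s_t-s_{t_J})$ and $W_J=\sum_{t\in J}w_t$. Independently across blocks, draw $\tau\in J$ with probability $w_\tau/W_J$ and set

$$Z_J=\frac{W_J}{w_\tau}K_\tau(h_\tau-h_{t_J}).$$

Our approximations to $v$ are $v_i=v^{(2^{i-1})}$ for $1\le i<\lambda$, and $v_\lambda=v^{(n)}+\sum_JZ_J$. Each can be written as $v_i=x_i+B_ic_i$, where:

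- $x_i$ is the frozen-path part, obtained by replacing $K_t$ with $\eta_t\Pi$ and omitting the $Z_J$;
- $c_i$ stacks the vectors $h_{t_J}$ and, for $i=\lambda$, the quotients $(h_\tau-h_{t_J})/(s_\tau-s_{t_J})$;
- $B_i$ collects the remaining coefficient matrices and does not depend on the candidate.

Finally, set $v_0=x_1$.

**Probes.** Let $\mu=12\psi$. Let $\operatorname{rd}_i$ round each coordinate, independently and without bias, to an adjacent point of $\mu4^{-i}\mathbb Z$. For a standard Gaussian vector $g$, define

$$Y_0(g)=\langle g,v_0\rangle,\qquad Y_i(g)=\langle g,x_i\rangle+\langle\operatorname{rd}_i(B_i^\top g),c_i\rangle.$$

Draw $k_i=\lceil k2^{-3i/2}\rceil$ independent probes $g_{ia}$ at level $i$, with fresh rounding for each. The score is

$$\widehat{\mathcal I}(z)=\|v_0\|+\sqrt{\frac\pi2}\sum_{i=1}^{\lambda}\frac1{k_i}\sum_{a=1}^{k_i}\Big(|Y_i(g_{ia})|-|Y_{i-1}(g_{ia})|\Big).\tag{2}$$

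The cache consists of the rounded vectors. Most probes use few checkpoints and low precision.

#### 3.2.1 Approximation error guarantee

**Theorem 3.2 (Finite-horizon bound).** *There is a universal constant $C$ such that the following holds for every dimension, every schedule and all integers $m\ge3$, $k\ge1$. Eq. (2) defines an $(m,Ckp)$-cached estimator. For every admissible pair and $0<\rho<1$, with probability at least $1-\rho$,*

$$|\mathcal I(z)-\widehat{\mathcal I}(z)|\le\underbrace{\mathcal E\min\{1,\Lambda\}}_{\text{path error}}+\underbrace{C\mathcal E\sqrt{\frac{\log(2/\rho)}{m^3}}}_{\text{checkpoint error}}+\underbrace{C\mathcal E\sqrt{\frac{\log(2/\rho)}{k}}}_{\text{cache error}}.\tag{3}$$

The path term never exceeds the one in Eq. (1), and it is $O(N^{-2})$ for fixed $\beta,G,A$ and finite $L$. The checkpoint rate improves from $m^{-1/2}$ to $m^{-3/2}$. The confidence factor improves from $\rho^{-1/2}$ to $\sqrt{\log(2/\rho)}$. These last two gains also hold when $L=\infty$. All proofs are in Appendix B.

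#### 3.2.2 Complexity

At constant confidence, error $\mathcal E(\Lambda+\varepsilon)$ takes $O(\varepsilon^{-2/3})$ candidate gradients and $O(p\varepsilon^{-2})$ cached bits. Apart from applying $\Pi$, scoring takes $O(p\varepsilon^{-2})$ further operations. None of these costs depends on $T$, $N$ or $A$. Applying every probe at every retained checkpoint would instead cost $p\varepsilon^{-8/3}$.

The encoder uses $O(k)$ probes. Each requires one backward pass of at most $T$ Hessian-vector products, and this work is shared by the whole pool.

### 3.3 Active Learning with Cached Scores

In each acquisition round, train the surrogate, build one cache, score the pool $\mathcal D_u$ by Eq. (2), and annotate the top candidates. Suppose the pool is independent of the seed, and let $\varepsilon$ be the right side of Eq. (3) with $\rho$ replaced by $\rho/|\mathcal D_u|$. By a union bound, all scores are $\varepsilon$-accurate with probability at least $1-\rho$. On this event, candidates whose influences differ by more than $2\varepsilon$ are ordered correctly. The selected batch also has mean influence within $2\varepsilon$ of the best batch of its size.

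### 3.4 Discussion

Eq. (1) excludes stateful optimizers, whereas the construction above adapts to them. Consider full-batch momentum, Adam or AdamW. For the last two, assume a positive denominator constant and a second-moment decay in $(0,1)$.

In the original units, let $K_t$ be the Jacobian of $\Pi\theta^T$ with respect to an additive perturbation of the gradient at step $t$. Fix known positive bounds $\kappa_t\ge\|K_t\|$ and $D\ge\sum_t\|\theta^{t+1}-\theta^t\|$, and put $\mathcal E'=(G+\beta D)\sum_t\kappa_t/(N+1)$.

**Corollary 3.3 (Stateful optimizers).** *For $L<\infty$, there is an estimator using $m$ candidate gradients, the logged training gradients at those checkpoints, and $Ckp$ expected bits, whose error is at most*

$$C_\star N^{-2}+C\mathcal E'\sqrt{\log(2/\rho)}\,(m^{-3/2}+k^{-1/2})$$

*with probability at least $1-\rho$. The constant $C_\star$ depends only on $T,\beta,G,L$ and the optimizer's hyperparameters.*

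## 4 Optimality

This section concerns gradient descent with a constant step size and $\Pi=I$.

### 4.1 Matching Lower Bounds

**Theorem 4.1 (Minimax error).** *There are universal constants $c,C>0$ with the following property. Let $\beta,G,A>0$ and $L\in[0,\infty]$, and take integers $N,k\ge1$, $m\ge3$ and $p\ge Ck$. For all sufficiently large $T$, with $\eta_t=A/(\beta T)$,*

$$c\le\frac{\mathfrak R(m,kp)}{\mathcal E\,[\min\{1,\Lambda\}+m^{-3/2}+k^{-1/2}]}\le C.$$

*Moreover, $\mathfrak R(T,S)\ge c\,\mathcal E\min\{1,\Lambda\}$ whenever $S\le e^{p/16}/26$.*

For $L=\infty$, the last statement gives error $\Omega(\mathcal E)$. Some regularity of the Hessian is therefore necessary to improve the order of the path term.

### 4.2 Smoother Losses and Larger Caches

Take $\beta=G=1$, and assume also that $F\in C^\nu$ has derivatives of orders $2,\dots,\nu$ bounded by one in operator norm. Allow the scorer unlimited queries to $\ell$ and $\nabla\ell$ at arbitrary points. Write $\mathfrak R_\nu(S)$ for the resulting minimax error.

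**Theorem 4.2 (Storage hierarchy).** *Fix $j\ge2$, $\nu\ge j+2$, $T\ge2$ and the step size $\eta>0$. There is a constant $C$, depending only on these, such that for $N\ge C$ and $C\log(Np)\le k\le p/C$,*

$$\frac1C\le\frac{\mathfrak R_\nu(kp^j)}{N^{-j}k^{-1/2}+N^{-j-1}}\le C.$$

*The upper bound uses $T$ candidate gradients. The lower bound holds for all integers $1\le k\le p/C$.*

In particular, $p^2$ bits cannot give error $o(N^{-2})$, however large the fixed smoothness order $\nu$ is.

## 5 Conclusion

The leading-order bias of frozen-path pseudo-influence can be removed without returning to the training data for each candidate. Three quantities determine the attainable error: the nonlinearity $\Lambda$, the number of checkpoints and the cache size. One estimator is optimal in all three simultaneously.

## Limitations

We assume that $F$ and $\ell$ are each smooth, whereas Eq. (1) needs only a Lipschitz condition on $\nabla F_+$ between the two paths. Our checkpoint term is a worst-case bound and does not adapt to $\sigma_z$. Building the cache costs $O(k)$ backward passes through training. The lower bounds do not cover methods that revisit the training data for each candidate or show the candidates to the encoder. We report no experiments and make no claim about downstream accuracy.

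## A Detailed Related Works

### A.1 Influence Analysis

Summing gradients over checkpoints goes back to TracIn (Pruthi et al., 2020). The linearization in Proposition 1 is that of Hara et al. (2019). Related approximations appear in Luo et al. (2023), Bae et al. (2024), Wang et al. (2024) and Ilyas & Engstrom (2025), and Deng et al. (2026) unroll AdamW. We do not claim the second-order accuracy of linearization as new. The case $H_t=0$ of the proposition is the path bound of Anonymous (2027).

Chen et al. (2026) recover an influence matrix from a limited number of backward passes, with Gaussian probes as a baseline. Hu et al. (2026) analyze random projections of classical influence functions. The closest guarantee is that of Gunn (2026), who predicts deletions to accuracy $\varepsilon$ with the storage of $\tilde O(\varepsilon^{-2})$ models. It concerns known examples and assumes decaying Frobenius norms of Taylor coefficients, so it neither implies nor contradicts our bounds. Giordano et al. (2019) study higher-order expansions of estimators. To our knowledge, the joint minimax rate and the storage hierarchy are new.

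### A.2 Quadrature and Sketching

The exponent $3/2$ for randomized Lipschitz integration, and the signed-bump argument for its optimality, are due to Bakhvalov (1959). Eq. (2) combines multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), norm estimation by Gaussian projections (see Indyk, 2006), and unbiased rounding with Elias coding (Alistarh et al., 2017). The storage lower bounds use the indexing argument (Kremer et al., 1999). The scale $p/\varepsilon^2$ is known for sketches of positive semidefinite quadratic forms (Andoni et al., 2016). The norm estimate in Lemma B.3 is of the kind studied by Al-Ghattas et al. (2025), and we include a direct proof.

## B Proofs

Secs. B.1, B.2 and B.5 use normalized units. There,

$$\|h_t\|\le1,\qquad\|h_t-h_{t'}\|\le|s_t-s_{t'}|,\qquad\|\Phi_t-I\|\le e^{A-s_{t+1}}-1.\tag{4}$$

The second inequality follows from $\|\theta^t-\theta^{t'}\|\le G|s_t-s_{t'}|$. The third follows by expanding the product.

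### B.1 Linearization

*Proof of Proposition 1.* Let $e_t=\nabla F_+(\theta_+^t)-\nabla F_+(\theta^t)-H_t\Delta^t$. Then $\Delta^{t+1}=(I-\eta_tH_t)\Delta^t-\eta_t(h_t+e_t)$, so

$$\Pi\Delta^T+v=-\sum_tK_te_t.$$

Smoothness gives $1+\|\Delta^{t+1}\|\le(1+\eta_t)(1+\|\Delta^t\|)$, hence $\|\Delta^t\|\le e^{s_t}-1$. If $H_t=0$, then $\Phi_t=I$ and $\|e_t\|\le\|\Delta^t\|$, so the error is at most $\int_0^A(e^s-1)\,ds=\psi$.

For the true Hessians, the identity $F_+=F+(\ell-F)/(N+1)$ gives

$$\|e_t\|\le\frac L2\|\Delta^t\|^2+\frac2{N+1}\|\Delta^t\|.$$

On $[s_t,s_{t+1}]$ we have $\|\Phi_t\|\le e^{A-s}$ and $\|\Delta^t\|\le e^s-1$. The two resulting sums are therefore bounded by

$$\int_0^Ae^{A-s}(e^s-1)^2ds=R\psi-\sum_{i\ge3}\frac{(i-2)A^i}{i!}\le R\psi,\tag{5}$$

$$\int_0^Ae^{A-s}(e^s-1)\,ds=\sum_{i\ge2}\frac{(i-1)A^i}{i!}\le(1+A)\psi.$$

Weighted by $L/2$ and $2/(N+1)$, they total at most $\psi\Lambda$. □

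### B.2 Proof of the finite-horizon bound

**Lemma B.1 (Multilevel norm sketch).** *Let $v_0$ be any vector. For $1\le i\le\lambda$, let $v_i=x_i+B_ic_i$, where $B_i$ has at most $2^i\bar p$ columns, each of norm at most $\mu$. Suppose that $\|c_i\|^2\le2^i$ and $\|v_i-v_{i-1}\|\le\mu2^{-i}$. Then, with probability at least $1-\rho$, the value of Eq. (2) is within*

$$C\mu\big(2^{-3\lambda/2}+\sqrt{\log(2/\rho)/k}\big)$$

*of $\|v_\lambda\|$. The rounded vectors have a prefix-free encoding of expected length at most $C\bar p(k+\lambda2^\lambda)$.*

*Proof.* Write $Y_i(g)=\langle g,v_i\rangle+\xi_i$, with $\xi_0=0$. Given $g$, the variable $\xi_i$ is a sum of independent centered rounding errors. By Hoeffding's lemma it is sub-Gaussian with variance proxy at most $\mu^216^{-i}\|c_i\|^2/4\le\mu^28^{-i}/4$.

We have $\sqrt{\pi/2}\,\mathbb E|\langle g,x\rangle|=\|x\|$. The mean of Eq. (2) thus telescopes to $\sqrt{\pi/2}\,\mathbb E|Y_\lambda|$, which is within $\mu2^{-3\lambda/2}$ of $\|v_\lambda\|$. Also,

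$$\big||Y_i|-|Y_{i-1}|\big|\le|\langle g,v_i-v_{i-1}\rangle|+|\xi_i|+|\xi_{i-1}|,$$

so each centered level-$i$ summand has variance proxy $C\mu^24^{-i}$. By independence, the centered estimator has variance proxy

$$C\mu^2\sum_i\frac{4^{-i}}{k_i}\le\frac{C\mu^2}k\sum_i2^{-i/2}.$$

The sub-Gaussian tail bound proves the error claim.

Each coordinate of $B_i^\top g$ is centered Gaussian with variance at most $\mu^2$. Its grid index $y$ therefore satisfies $\mathbb E|y|\le1+4^i$. Elias coding uses $O(1+\log(1+|y|))$ bits, which is $O(i)$ in expectation by Jensen's inequality. The total is at most $C\bar p\sum_ii2^ik_i\le C'\bar p(k+\lambda2^\lambda)$. □

*Proof of Theorem 3.2.* **Quadrature.** Let $J$ be a non-singleton block at any resolution $n'$, with $W_J$ defined as in Sec. 3.2. The step following $J$ belongs to the same group. Hence $\phi$ increases by at most $\phi(A)/n'$ on $[a,b]=[s_{t_J},s_{\max J+1}]$. Since $\phi'(s)=e^{(A-s)/2}$ is decreasing,

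$$W_J\le\int_a^be^{A-s}(s-a)\,ds\le\int_a^b\phi'(s)(\phi(s)-\phi(a))\,ds\le\frac{\phi(A)^2}{2n'^2}\le\frac{2\psi}{n'^2}.$$

The last step uses $(e^{A/2}-1)^2\le\psi$. There are at most $n'$ such blocks, so Eq. (4) gives $\|v^{(n')}-v\|\le2\psi/n'$.

At the finest resolution, $\|Z_J\|\le W_J\le2\psi/n^2$ and $\mathbb Ev_\lambda=v$. Independence gives $\mathbb E\|v_\lambda-v\|\le2\psi n^{-3/2}$. By McDiarmid's inequality, with probability at least $1-\rho/2$,

$$\|v_\lambda-v\|\le2\psi n^{-3/2}\big(1+\sqrt{2\log(2/\rho)}\big).\tag{6}$$

**Sketch.** Condition on the sampled steps. We check the hypotheses of Lemma B.1 with $\bar p=p$ and $\mu=12\psi$.

- The vector $c_i$ stacks at most $2^i$ vectors, each of norm at most one.
- The blocks of $B_i$ have the form $\sum_{t\in J}\eta_t\Pi(\Phi_t-I)$ or $W_Je^{s_{\tau+1}-A}\Pi\Phi_\tau$. By Eq. (4), those of the first kind have total norm at most $\int_0^A(e^{A-s}-1)\,ds=\psi$. Each of the second kind has norm at most $2\psi$.
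- We have $\|v_1-v_0\|\le\psi$ and $\|v_\lambda-v_{\lambda-1}\|\le2\psi/n=8\psi2^{-\lambda}$. For $1<i<\lambda$, we have $\|v_i-v_{i-1}\|\le2\psi(2^{1-i}+2^{2-i})=12\psi2^{-i}$.

Combine the lemma at confidence $1-\rho/2$ with Eq. (6) and Proposition 1. Since $n^{-3/2}\le C(m^{-3/2}+k^{-1/2})$, this proves Eq. (3).

**Budgets.** The groups at dyadic resolutions are nested. Every $t_J$ is therefore the first or last step of a finest group. Including the sampled steps, at most $3n\le m$ checkpoints are queried. Since $2^\lambda\le4k^{1/3}$, the cache holds $O(k)$ vectors in $\mathbb R^p$ and has expected length $O(kp)$. □

### B.3 Stateful optimizers

*Proof of Corollary 3.3.* Each coordinate of an Adam update is a function $\langle a,g\rangle/(|g|+\epsilon_0)$ of that coordinate's gradient history $g$. Here $|\cdot|$ is a weighted Euclidean norm and $\epsilon_0>0$. This function has a bounded continuous gradient. Its Hessian is bounded off the origin, because the Hessian of $|g|$ is $O(1/|g|)$. Applied coordinatewise, it therefore has a bounded Lipschitz derivative with dimension-free constants. Momentum and weight decay are linear. By composition, every iterate has a bounded Lipschitz derivative with respect to additive gradient perturbations $(u_t)$.

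The augmented run corresponds to $u_t=\nabla(\ell-F)(\theta^t_+)/(N+1)$, and $\|u_t-h_t\|\le2\beta\|\Delta^t\|/(N+1)$. Induction gives $\Delta^t=O(1/N)$ and $u_t=h_t+O(N^{-2})$. Taylor's theorem yields $\Pi\Delta^T=\sum_tK_th_t+O(N^{-2})$.

Put $\bar\kappa=\sum_t\kappa_t$. Form the blocks as before, with $\phi(s_t)/\phi(A)$ replaced by

$$\frac12\sum_{i<t}\Big(\frac{\kappa_i}{\bar\kappa}+\frac{\|\theta^{i+1}-\theta^i\|}{D}\Big).$$

A non-singleton block has $\sum_{t\in J}\kappa_t\le2\bar\kappa/n$ and $\|h_t-h_{t_J}\|\le4\beta D/(n(N+1))$. Sampling with weights $w_t=\kappa_t$ gives $\|Z_J\|\le8\mathcal E'/n^2$, and similarly $\|v^{(n)}-v\|\le8\mathcal E'/n$. Take $v_0=x_i=0$, so that $\|v_1-v_0\|\le2\mathcal E'$. Divide each vector stacked in $c_i$ by its a priori norm bound. The preceding proof now applies with $\mu=48\mathcal E'$. □

### B.4 Tools for the lower bounds

**Lemma B.2 (Indexing).** *Let $\sigma$ be uniform on $\{\pm1\}^n$ and independent of a seed $\Omega$. Let $\mathsf M$ be a prefix-free message of expected length at most $S$. If every $\sigma_i$ can be guessed from $(\mathsf M,\Omega)$ with probability at least $2/3$, then $S>n/13$.*

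*Proof.* By independence of the signs and Fano's inequality,

$$S\ge H(\mathsf M\mid\Omega)\ge\sum_iI(\sigma_i;\mathsf M\mid\Omega)\ge n(1-H_2(1/3))>n/13.\qquad\square$$

**Lemma B.3 (Hiding signs in a form).** *For each integer $r\ge2$ there is a constant $C_r$ with the following property. Let $1\le k\le p/C_r$ and $n=13kp^{r-1}$. For independent uniform unit vectors $u_i$ and signs $\sigma_i$, define*

$$W(x)=\frac1{C_r\sqrt k}\sum_{i=1}^n\sigma_i\langle u_i,x\rangle^r.$$

*Then $\sup_{\|x\|=1}|W(x)|\le1$ with probability at least $0.9$. For each $i$, $\sigma_iW(u_i)\ge1/(2C_r\sqrt k)$ with probability at least $0.9$.*

*Proof.* Constants here depend only on $r$. For a unit vector $x$, the even moments of $\xi=\langle u_1,x\rangle$ are at most those of $\mathcal N(0,1/p)$. Also $|\xi|^r\le\xi^2$. For $0<\alpha\le p/4$, it follows that

$$\mathbb Ee^{\alpha\sigma_1\xi^r}=\mathbb E\cosh(\alpha\xi^r)\le1+\tfrac12\alpha^2\,\mathbb E\big[\xi^{2r}e^{p\xi^2/4}\big]\le1+C\alpha^2p^{-r}.$$

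Take $\alpha=p/(4\sqrt k)$. The unnormalized sum then exceeds $y\sqrt k$ in absolute value with probability at most $2e^{Cp-yp/4}$. By polarization, the Lipschitz constant of a degree-$r$ form on the unit ball is at most a constant times its supremum there. The supremum is thus at most twice the maximum over a net of size $e^{Cp}$. A union bound with large $y$ proves the first claim.

At $x=u_i$, the other $n-1$ terms of the unnormalized sum have total second moment at most $Cnp^{-r}=13Ck/p$. Chebyshev's inequality proves the second claim. □

Whenever the supremum bound fails, we replace $W$ by zero.

### B.5 Proof of the minimax bound

*Proof of Theorem 4.1.* For the upper bound, apply Theorem 3.2 with $\lfloor k/C\rfloor$ in place of $k$. If $k<C$, output $\|v_0\|$, which needs no cache and has error at most $4\psi$.

For the lower bounds, start at the origin and put $q=N/(N+1)$. For a unit vector $u$, let

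$$\ell_u(x)=-G\langle u,x\rangle-\tfrac12\|x\|^2.$$

In Steps 1–3 the base path is identically zero, and we compute influences for the gradient flow on $[0,A]$. Each augmented vector field is $1$-Lipschitz and has norm $1/2$ at the origin. Euler's method therefore converges uniformly over these instances, and half of each stated margin survives for large $T$.

**Step 1: the cache term.** Take $r=2$ in Lemma B.3 and identify $W$ with its symmetric matrix, so $\|W\|\le1$. The function $f(a)=\int_0^Ae^{as}ds$ increases from $A$ to $R$ on $[0,1]$. Hence there is a symmetric $M$ with spectrum in $[0,1]$ such that

$$f(M)^2=b^2I+\tfrac12(R^2-A^2)W,\qquad b=\sqrt{(R^2+A^2)/2}.$$

Set $F(x)=-x^\top((N+1)M-I)x/(2N)$. Each pair $(F,\ell_u)$ is admissible, even for $L=0$. The augmented flow is $\dot x=Mx+u/2$, so $2\mathcal I=\|f(M)u\|\le R$ and

$$2\mathcal I-b=\frac{(R^2-A^2)\,W(u)}{2(2\mathcal I+b)}.$$

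This has the sign of $W(u)$. Its magnitude is at least $\psi|W(u)|/4$, since $R^2-A^2\ge\psi R$.

Suppose an estimator had error below $c\psi/\sqrt k$, with $c$ small. Score $\ell_{u_i}$ and compare the result with $b/2$. This recovers $\sigma_i$ with probability at least $0.7$, using only the cache, the seed and the vectors $u_i$. Since $n=13kp$, Lemma B.2 is contradicted. Thus $\mathfrak R(m,kp)\ge c\psi k^{-1/2}$.

**Step 2: the candidate's curvature.** Let $F=-\|x\|^2/2$. The candidates $\ell_u$ and $-G\langle u,x\rangle$ have the same value and gradient at the origin, so no scorer can distinguish them. Their influences differ by

$$\frac{f(1)-f(q)}2=\frac12\int_0^Ae^s\big(1-e^{-s/(N+1)}\big)ds\ge\frac R8\min\Big\{1,\frac A{2(N+1)}\Big\},$$

where we kept only $s\ge A/2$. Since $\psi\le R\min\{1,A\}$, the minimax error is at least $c\psi\min\{1,(1+A)/(N+1)\}$ for any budgets.

**Step 3: variation of the Hessian.** By Hoeffding's inequality for random sign vectors, there are $n=\lfloor e^{p/16}\rfloor$ unit vectors $u_i$ with pairwise inner products at most $1/2$. Fix smooth nondecreasing functions $\zeta$ and $\chi$ that rise from $0$ to $1$ on $[1/4,1/2]$ and $[0.9,0.95]$, respectively. For bits $b_i\in\{0,1\}$, define

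$$V(y)=\tfrac12\|y\|^2-\sqrt{1+\|y\|^2}+\kappa\sum_ib_i\,\zeta(\|y\|)\,\chi\Big(\frac{\langle u_i,y\rangle}{\|y\|}\Big).$$

The first two terms have Hessian between $\gamma(\|y\|)I$ and $I$, where $\gamma(t)=1-(1+t^2)^{-1/2}\le t$. Their third derivative is bounded. The summands have disjoint supports in $\{\|y\|\ge1/4\}$, with universally bounded second and third derivatives. For a small universal $\kappa>0$, we therefore have $0\preceq\nabla^2V\preceq2I$, $\|\nabla^3V\|\le C_0$ and $\kappa\zeta'(t)\le t^2$.

Put $a=R/2$ and $\vartheta=\min\{1/4,La/C_0\}$, and set

$$F(x)=-\tfrac12\|x\|^2+\vartheta a^2V(x/a).$$

Each pair $(F,\ell_{u_i})$ is admissible. Its augmented flow is $\xi(s)u_i$, where $\xi(0)=0$ and

$$\dot\xi=\tfrac12+\xi-q\vartheta a\big[(\xi/a)\gamma(\xi/a)+\kappa b_i\zeta'(\xi/a)\big].\tag{7}$$

The bracket lies in $[0,2\xi^2/a^2]$. Hence $0\le\xi(s)\le(e^s-1)/2$, and Eq. (5) gives

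$$a-\xi(A)\le\frac{2\vartheta}a\int_0^Ae^{A-s}\xi(s)^2ds\le\vartheta\psi\le a/2.$$

So $\zeta(\xi(A)/a)=1$.

Let $\xi_0\ge\xi_1$ be the solutions for $b_i=0$ and $b_i=1$. For $b_i=0$, the right side of Eq. (7) is nondecreasing in $\xi$. Also $\dot\xi_1\le a+1/2$. Therefore

$$\dot\xi_0-\dot\xi_1\ge q\vartheta\kappa a\,\zeta'(\xi_1/a)\ge\frac{q\vartheta\kappa a^2}{a+1/2}\,\frac d{ds}\zeta(\xi_1/a).$$

Integrating and using $R^2e^{-A}=\psi+(e^{-A}-1+A)\ge\psi$ gives $\xi_0(A)-\xi_1(A)\ge\kappa\vartheta\psi/4$.

The influence of $\ell_{u_i}$ thus takes one of two known values, separated by $c\psi\min\{1,LR\}$, according to $b_i$. Lemma B.2 forces error of that order whenever $S\le n/13$. Together with Step 2, this proves the last claim of the theorem. That claim covers $S=kp$, because $kp\le p^2/C\le e^{p/16}/26$ for large $C$.

**Step 4: the checkpoint term.** Let $F=-Gx_1/2-x_2^2/2$, so that $\theta^t=Gs_te_1/2$. Put $A_0=\min\{1,A\}$, $n=65m$ and $d=GA_0/(4n)$. Fix a smooth $\omega$ with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. With $B(y)=y_2\,\omega(\|y\|^2)$ and uniform random signs, set

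$$\ell(x)=-\frac G2x_1+\kappa d^2\sum_{i=1}^n\sigma_iB\big(x/d-(2i-1)e_1\big).$$

The bumps are disjoint, so the pair is admissible for a small universal $\kappa$.

The base path crosses the $i$-th bump during a time interval of length $A_0/n$ inside $[0,A_0]$. On that interval, $h_t$ is a nonnegative multiple of $\sigma_ie_2$, and on its middle half the multiple equals $\kappa A_0/(8n)$. With the true Hessians, $\Phi_te_2=(1+A/T)^{T-1-t}e_2$. For large $T$, it follows that $v=\sum_i\sigma_ia_ie_2$ with deterministic weights

$$a_i\ge ce^AA_0^2/n^2\ge c\psi/n^2=:a_*.$$

The cache does not depend on the signs, and each query reveals at most one of them. Reveal further signs if needed, so that exactly $m$ are known. Given the seed and this information, the other $64m$ signs are uniform.

We use the following inequality of Erdős (1945): a random signed sum of $n'$ weights, each at least $a_*$, lies in any half-open interval of length $2a_*$ with probability at most $2^{-n'}\binom{n'}{\lfloor n'/2\rfloor}\le n'^{-1/2}$. The event $|\|v\|-\widehat{\mathcal I}|\le a_*\sqrt m$ confines the remaining sum to at most $4\sqrt m$ such intervals. Its probability is therefore at most $1/2$. Proposition 1 with $L=0$ gives

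$$\mathfrak R(m,S)\ge c\psi m^{-3/2}-\frac{2\psi(1+A)}{N+1}.$$

If the subtracted term is at most half of the first, this is the desired bound. Otherwise Step 2 gives $\mathfrak R\ge c'\psi m^{-3/2}$. Taking the maximum over the four steps completes the proof. □

### B.6 Proof of the storage hierarchy

*Proof of Theorem 4.2.* Put $\epsilon=1/(N+1)$ and $q=1-\epsilon$. Constants depend only on $j,\nu,T,\eta$.

**Upper bound.** By Taylor's theorem,

$$\nabla F(\theta^t+d)-\nabla F(\theta^t)=P_t(d)+Q_t(d)+O(\|d\|^{j+1}),$$

where $P_t$ collects the degrees $1,\dots,j-1$ and $Q_t$ has degree $j$. Cache the coefficient tensors of each $P_t$, rounded entrywise to accuracy $(\epsilon/p)^j$. This takes $O(p^j\log(Np))$ bits. The rounded polynomial satisfies $\widetilde P_t(d)-P_t(d)=O(\epsilon^{j+1})$ for $d=O(\epsilon)$. Starting from $d^0=0$, the scorer computes

$$d^{t+1}=d^t-\eta\big[\epsilon\big(\nabla\ell(\theta^t+d^t)-\nabla F(\theta^t)\big)+q\widetilde P_t(d^t)\big].$$

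The displacement $\Delta^t$ obeys the same recursion with the exact gradient difference in place of $\widetilde P_t$. By induction, $\Delta^t,d^t=O(\epsilon)$ and $\Delta^t-d^t=O(\epsilon^j)$. Subtracting the two recursions then gives, with $H_t=\nabla^2F(\theta^t)$,

$$\Delta^{t+1}-d^{t+1}=(I-\eta H_t)(\Delta^t-d^t)-\eta Q_t(d^t)+O(\epsilon^{j+1}).$$

Thus $\Delta^T=d^T+b+O(\epsilon^{j+1})$, where $b=-\eta\sum_t\Phi_tQ_t(d^t)=O(\epsilon^j)$.

Stack the tensors $(d^t)^{\otimes j}$ and divide by a fixed multiple of $\epsilon^j$, to get a vector $y$ with $\|y\|\le1$. Then $b=By$, where $B$ does not depend on the candidate and has $Tp^j$ columns, each of norm $O(\epsilon^j)$. Apply Lemma B.1 with

$$v_0=x_i=d^T,\qquad B_i=B,\qquad c_i=y,\qquad \bar p=Tp^j,\qquad\mu=C\epsilon^j,\qquad2^\lambda\asymp k^{1/3}.$$

This estimates $\|d^T+b\|$ within $O(\epsilon^jk^{-1/2})$ using $O(kp^j)$ bits. Reducing $k$ by a constant factor fits both parts of the cache into the budget.

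**Lower bound.** Take $W$ from Lemma B.3 with $r=j+1$, and $\omega$ from Step 4. Start at the origin with $F(x)=\kappa W(x)\omega(\|x\|^2)$. By polarization, a small constant $\kappa$ makes all derivatives of orders $2,\dots,\nu$ at most one. The base path is zero. For $\ell=-\langle u,x\rangle$ with $\|u\|=1$ and large $N$,

$$\Delta^{t+1}=\Delta^t+\eta\epsilon u-\eta q\kappa\nabla W(\Delta^t).$$

Induction gives $\Delta^t=t\eta\epsilon u+O(\epsilon^j)$. Substituting this back and using $2j-1\ge j+1$ gives

$$\Delta^T=T\eta\epsilon u-c_0\epsilon^j\nabla W(u)+O(\epsilon^{j+1}),\qquad c_0=\kappa\eta^{j+1}\sum_{t<T}t^j>0.$$

The component orthogonal to $u$ changes the norm by $O(\epsilon^{2j-1})$. Since $\langle u,\nabla W(u)\rangle=rW(u)$,

$$\mathcal I=T\eta\epsilon-c_0r\epsilon^jW(u)+O(\epsilon^{j+1}).$$

Take $u=u_i$ and compare the score with $T\eta\epsilon$. As in Step 1, Lemmas B.2 and B.3 yield

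$$\mathfrak R_\nu(kp^j)\ge c\epsilon^jk^{-1/2}-C\epsilon^{j+1}.$$

This construction did not use the condition $\nu\ge j+2$. Applying it with $(j+1,1)$ in place of $(j,k)$ gives $\mathfrak R_\nu(kp^j)\ge\mathfrak R_\nu(p^{j+1})\ge c'\epsilon^{j+1}$ for large $N$. A suitable convex combination of the two inequalities proves the claim. □
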